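\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage{enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathrm{M}}

\title{Optimal scores and shortest wins in the two-player Tower of Hanoi on three pegs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chappelon, Larsson and Matsuura decided who wins the scoring version of the two-player Tower of Hanoi on three pegs when both players use the same move weights. For $n\ge3$ disks we solve the game in which each player has real weights of their own. An explicit number, which depends on $n$, is positive exactly when the first player can win by any margin, and it is then her optimal gain per move. In all cases the outcome is found with $O(n)$ arithmetic operations. We then take up the same authors' problem on the minimal number of moves for winning. For common weights that are not all equal, and for all five ending conditions, we determine this number up to an absolute additive constant, and exactly once $n$ exceeds an explicit logarithmic function of the weights.
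\end{abstract}
\maketitle

\section{Introduction/overview}

Lucas' Tower of Hanoi asks a single player to carry $n$ disks from one of three pegs to another, one at a time and never with a larger disk above a smaller one; see \cite{HKP} for its history. Chappelon, Larsson and Matsuura \cite{CLM} made the puzzle into a game between Anh and Bao. The tower starts on Peg~1, Anh begins, turns alternate, and no disk may be moved twice in succession. Play stops when the tower is rebuilt in accordance with one of five ending conditions, recalled in Section~\ref{S:end}. We keep to three pegs, and number the disks $1,\dots,n$ from the smallest.

Anh moves disk~1 throughout and Bao's replies are forced, so a play can be recorded as the \emph{word} of pegs visited by disk~1. With two disks, for example, $123$ is the usual solution in three moves, $1313$ reaches the same tower in five moves, and $13121$ comes back to Peg~1 in seven.

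\subsection{Normal play}
When the last move decides the game, Anh wins \cite{CLM}. Suppose that the tower must come back to Peg~1 after the largest disk has moved. We show that her shortest win then takes $2^n+7$ moves for $n\ge3$. For $n\ge4$ this corrects the value $2^{n+1}-1$ of \cite[Theorems 8 and 9]{CLM}.

\subsection{Scoring play}
For a move between Pegs $i$ and $j$, in either direction, let Anh receive $w_{ij}$ points and let Bao receive $v_{ij}$ points. The higher total at the end wins. The main theorem of \cite{CLM}, its Theorem~6, treats \emph{common weights}, that is, $v=w$. It says that for $n\ge3$ Anh wins unless $w_{12}=w_{13}=w_{23}\le0$. The proof lets her repeat a profitable cycle of sixteen moves.

Our Theorem~\ref{T:main} treats six arbitrary real weights, for $n\ge3$. It gives an explicit number $\rho$ such that Anh can make her lead arbitrarily large if and only if $\rho>0$, and then $\rho$ is the best possible gain per move of hers. The cycles by which she attains this rate have about $4\cdot3^{n-1}$ moves. When $\rho\le0$ and the tower has to reach a given other peg, the theorem lists at most $2n+1$ plays, one of which is optimal. Unlike for common weights, the outcome can change at arbitrarily large $n$. Theorem~\ref{T:alg} decides the outcome under every ending condition, even if the weights depend on the disk and on the direction of the move.

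An open problem in \cite{CLM} is to improve the bounds of its Theorem~12 on the minimal number $\M(n)$ of moves for winning with common weights. Those bounds can be arbitrarily far apart. For weights that are not all equal, Theorem~\ref{T:exact} gives $\M(n)$ exactly for all $n$ above an explicit threshold. For instance, let $w_{13}=-1000$ and $w_{12}=w_{23}=-1001$, with final peg~3 and odd $n\ge13$. The earlier bounds are $2^n\le \M(n)\le2^n+8015$, and the true value is $2^n+501$. Theorem~\ref{T:approx} needs no threshold: for all $n\ge3$ it places $\M(n)$ in an explicit interval of length $112$. Both theorems cover all five ending conditions.

We know of no later work on the two-player game. The closest results concern one player and nonnegative costs. Mehiri and Belbachir \cite{MB} and Hinz and Mehiri \cite{HM} compute the least cost from a recurrence that compares one move of the largest disk with two; see \cite{CLM} for earlier work of this kind. For one family of costs, \cite[Theorem~5]{HM} shows that two moves are best for small towers and one move for large towers. Our Lemma~\ref{L:std} has the same shape, but needs its own proof, because deleting part of a play may cause a disk to be moved twice in succession. We also use the Hamiltonian path given by the three-in-a-row puzzle \cite{SGS,HKP}, and the edge colouring of the Hanoi graph from \cite{GS}.

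\section{Ending conditions}\label{S:end}

Following \cite{CLM}, the game ends when the tower is rebuilt
\begin{enumerate}[(EC1)]
\item on Peg 3;
\item on Peg 1, after disk $n$ has moved;
\item on Peg 1, after disk $1$ has moved;
\item on any peg, after disk $n$ has moved;
\item on any peg, after disk $1$ has moved.
\end{enumerate}
A move that completes the tower is legal only if it ends the game. The \emph{score} $\Delta$ of a finite play is Anh's total minus Bao's. The game is a draw if neither player can force a win.

An \emph{$n$-transfer from $p$ to $q$} is a nonempty sequence of moves that leads from the tower of $n$ disks on $p$ to the tower on $q$, with no complete tower in between and no disk moved twice in succession. It is a \emph{return} if $p=q$. The finite plays are the $n$-transfers from Peg~1 that meet the ending condition. The following observation is from \cite{CLM}.

\begin{lem}\label{L:control}
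Let $n\ge2$. Anh always moves disk~1, Bao's moves are forced, and Anh makes the last move of every transfer. She wins if some finite play has positive score, and otherwise the game is a draw.
\end{lem}

\begin{proof}
If Anh puts disk~1 on $p$ without completing the tower, exactly one move is possible between the other two pegs, and Bao has to make it. It does not complete the tower. Anh may not undo it, so she moves disk~1 again. At most one of her two moves completes the tower. Thus she can force any finite play, and she can also play forever.
\end{proof}

The \emph{duration} $t$ of a transfer is the number of moves by Anh. The transfer has $2t-1$ moves, and its word $p_0p_1\cdots p_t$ has $t+1$ letters.

\section{General play}\label{S:gen}

We describe transfers in two ways. The first is recursive.

\begin{lem}\label{L:pieces}
For $n\ge2$, an $n$-transfer consists of $(n-1)$-transfers, its \emph{pieces}, separated by single moves of disk $n$. If a piece ends on the peg of disk $n$, the transfer is over. Otherwise Bao moves disk $n$ to the empty peg, and any $(n-1)$-transfer of the smaller tower may follow.
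\end{lem}

\begin{proof}
Disk $n$ can move only when the smaller disks form a tower on another peg. Whenever Anh completes such a tower, moving disk $n$ is Bao's only option.
\end{proof}

Let $p,q,r$ be the three pegs. A transfer from $p$ to $q$ is \emph{direct} if its pieces go $p\to r\to q$, and it is a \emph{detour} if they go $p\to q\to p\to q$. The classical \emph{minimal algorithm} is direct at every level. Its duration $2^{n-1}$ is the least possible between distinct pegs.

If disk $n$ moves and no piece is a return, then disk $n$ goes round the pegs in a fixed direction. In particular, the returns of two disks have durations $4,7,10,\dots$. We call $pqprp$ a \emph{short return}. A return of $j$ disks is also a return of any larger number of disks.

For the second description, name the pegs $a,b,c$ in any order. Let $H$ be the graph whose vertices are the configurations of disks $2,\dots,n$ and whose edges are the moves between them. Colour each edge by the peg that the move does not use. Edges with a common vertex have different colours, and if Anh plays to $p$, then Bao follows the edge of colour $p$. Hence the transfers from $p$ to $q$ correspond bijectively to the nonempty walks in $H$ from the tower on $p$ to the tower on $q$ that never use an edge twice in succession. The colours along the walk are $p_1,\dots,p_{t-1}$. We identify a transfer with its walk, and put
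\[
R=(3^{n-1}-1)/2,\qquad\text{so that } R\equiv1\pmod 3 .
\]

\begin{lem}\label{L:line}
For $n\ge2$, the vertices of $H$ can be numbered $-R,\dots,R$ so that:
\begin{enumerate}[(i)]
\item the towers on $a,c,b$ are $-R,0,R$ respectively;
\item the edges of colours $a$ and $b$ are the \emph{line edges} $\{z,z+1\}$, of colour $b$ exactly when $z+R$ is even;
\item the edges of colour $c$ are the \emph{chords} $\{y-3^j,y+3^j\}$, where the \emph{level} $j$ lies between $0$ and $n-2$ and the \emph{centre} $y\in[-R,R]$ is a multiple of $3^{j+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $n=2$ the graph is a triangle and the claim is clear. A new largest disk gives three copies of the graph, with that disk on $a$, $c$ and $b$. Place them side by side in this order, and reflect the middle one. The moves of the new disk along $ac$ and $cb$ join adjacent ends of the copies and continue the alternation of colours. Its move along $ab$ joins the midpoints of the two outer copies.
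\end{proof}

If the first or last letter of a word is $a$ or $b$, we read it as an imaginary line edge, $\{-R-1,-R\}$ or $\{R,R+1\}$, by which the walk enters or leaves. This agrees with (ii). No chord meets $0$, so every chord of a transfer, traversed from $z$ to $z'$ say, now lies between two line edges. (Chords are counted as often as they are traversed.) Let $\sigma,\sigma'\in\{1,-1\}$ be the directions of these two edges, and put
\[
\xi=1+\sigma z-\sigma'z'.
\]
Since $z\equiv z'\equiv y+1\pmod2$, there are three cases.
\begin{itemize}
\item A \emph{straight chord} has $\sigma=\sigma'$ and $\xi=1\pm2\cdot3^j$. The word reads $acb$ or $bca$.
\item A \emph{right reversal} has $(\sigma,\sigma')=(1,-1)$ and $\xi=1+2y$. The word reads $aca$ if $y+R$ is odd, and $bcb$ otherwise.
\item A \emph{left reversal} has $(\sigma,\sigma')=(-1,1)$ and $\xi=1-2y$. The word reads $aca$ if $y+R$ is even, and $bcb$ otherwise.
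\end{itemize}
We speak of $a$-reversals and $b$-reversals accordingly. Right and left reversals alternate, so we can group them into pairs, one of each, leaving at most one unpaired. An \emph{item} is a straight chord or such a pair. For a pair, $\xi$ denotes the sum of the two values.

\begin{lem}\label{L:duration}
If $\nu$ of the two ends of a transfer differ from $c$, then $t=1+\nu R+\sum\xi$, where the sum is over its chords.
\end{lem}

\begin{proof}
The chords cut the walk into monotone runs along the line. A run of direction $\sigma$ from $u$ to $u'$ has $\sigma(u'-u)$ edges. Add these numbers, and add one for each chord. Each chord then contributes $\xi$, each end at $\pm R$ contributes $R$, and an end at $0$ contributes nothing. The total is $t-1$.
\end{proof}

\section{Scoring play: separate weights for the two players}\label{S:score}

For $\{i,j,k\}=\{1,2,3\}$ put $g_{ij}=w_{ij}-(v_{ik}+v_{jk})/2$. From now on the pegs are named so that $g_{ab}\ge g_{ac}\ge g_{bc}$, and we write
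\[
g=g_{ab},\qquad \delta_1=g-g_{ac},\qquad \delta_2=g-g_{bc},\qquad \delta=\delta_1+\delta_2 .
\]
For $n\ge3$ define
\begin{equation}\label{E:rho}
\kappa=\min\left\{\frac{\delta}{3^{n-1}-2},\ \frac{2\delta_1}{3^{n-1}-5}\right\}
=\min\left\{\frac{2\delta}{4R-2},\ \frac{4\delta_1}{4R-8}\right\},\qquad \rho=g-\kappa .
\end{equation}

Let $v^p$ be Bao's weight for a move that does not use Peg $p$. His total in a transfer is
\[
\sum_{i=1}^{t-1}v^{p_i}=\sum_{i=1}^{t}\frac{v^{p_{i-1}}+v^{p_i}}2-K,\qquad\text{where } K=\frac{v^{p_0}+v^{p_t}}2 .
\]
Therefore $\Delta=K+\sum_{i=1}^t g_{p_{i-1}p_i}$, that is,
\begin{equation}\label{E:score}
\Delta=K+gt-L,
\end{equation}
where the \emph{loss} $L$ counts $\delta_1$ for each move of Anh along $ac$, and $\delta_2$ for each of her moves along $bc$. We write $D$ for the number of her moves along $bc$. Each move that causes a loss belongs to one letter $c$ of the word, hence to a chord or to an end. A straight chord has loss $\delta$, an $a$-reversal $2\delta_1$, and a $b$-reversal $2\delta_2$.

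\begin{lem}\label{L:item}
Let $n\ge3$. Every item has loss at least $\kappa\xi$, and contributes a multiple of $4$ to $t+D$. Every transfer satisfies
\begin{equation}\label{E:upper}
\Delta\le K+\rho t+16\delta/7 .
\end{equation}
\end{lem}

\begin{proof}
A straight chord has loss $\delta$ and $\xi\le1+2\cdot3^{n-2}\le3^{n-1}-2$. It has $\xi\equiv3\pmod4$ and contributes $1$ to $D$.

For a pair, $\xi=2+2(y-y')$, where $y$ and $y'$ are the centres of the right and the left reversal. Both are multiples of $3$ in $[-R+1,R-1]$. If the left one is an $a$-reversal, then $y'\ge-R+4$, so $\xi\le4R-8$, and the loss is at least $4\delta_1$. Otherwise $\xi\le4R-2$ and the loss is at least $2\delta$. If the reversals have the same letter, then $y-y'$ is odd and the pair contributes $0$ or $4$ to $D$. If not, then $y-y'$ is even and the pair contributes $2$.

An unpaired reversal has $\xi\le2R-1$. By Lemma~\ref{L:duration}, the items thus contribute at least $t-4R$ to the duration, and $L\ge\kappa(t-4R)$. Finally, $4R\kappa\le4R\delta/(2R-1)\le16\delta/7$.
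\end{proof}

Suppose that a closed walk shares an edge with a transfer and, read cyclically, never uses an edge twice in succession. We can orient it to agree with the transfer on the shared edge and \emph{splice} it in there. The pairs of adjacent letters in the new word are those of the old word together with those of the cyclic word, so durations and losses add.

\begin{lem}\label{L:shuttle}
Let $n\ge3$, and consider any transfer other than a return to $a$ that moves only two disks. By splicing, we can increase its duration by any $\ell\in\{8,20,32,\dots,4R-8\}$ at an extra loss of $4\delta_1$, or by $\ell=4R-2$ at an extra loss of $2\delta$.
\end{lem}

\begin{proof}
For centres $y'<y$, follow the line from $y'-1$ to $y+1$, the chord to $y-1$, the line back to $y'+1$, and the chord to $y'-1$. This closed walk has length $2+2(y-y')$ and two reversals. For $y=-y'=R-1$ it contains every line edge, and it has length $4R-2$ and loss $2\delta$.

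Cut $[-R+3,R]$ into $(R-1)/3$ blocks of six vertices. If $[y'-1,y+1]$ is a union of $m$ consecutive blocks, then the closed walk has length $12m-4$ and two $a$-reversals. So it is enough to show that the transfer uses a line edge inside some block.

By hypothesis it visits a block. At any of the four inner vertices of the block it has to use a line edge, which lies in the block. At either outer vertex it has to use the inward line edge or the chord, and that chord leads to an inner vertex.
\end{proof}

By \eqref{E:rho} there is an $\ell^*\in\{4R-8,4R-2\}$ for which this splice raises the score by exactly $\rho\ell^*$.

Next we find the best transfers when time is expensive. For $\mu\ge0$, the \emph{cost} of a transfer is $\mu t+L$. For $p\ne q$, let $X_j^{pq}$ be the least cost of a $j$-transfer between $p$ and $q$; reversing a transfer does not change its cost.

For $1\le s\le n$ and $\eps\in\{0,1\}$, with $(s,\eps)\ne(1,1)$, the \emph{standard transfer} $T(s,\eps)$ between two distinct pegs is defined recursively. Towers of $2,\dots,s$ disks travel between $a$ and $b$ by detours. If $\eps=1$, towers of two disks travel between $a$ and $c$ by detours. All other towers travel directly. Thus $T(1,0)$ is the minimal algorithm, and $T(n,0)$ follows the line. Put
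\[
\eta=\delta_2-3\delta_1,\qquad \mu_1=\infty,\qquad \mu_2=\delta,\qquad
\mu_s=\min\left\{\frac{\delta}{2\cdot3^{s-2}-1},\ \frac{2\delta_1}{3^{s-2}-1}\right\}\quad(s\ge3).
\]

\begin{lem}\label{L:std}
Let $\mu\ge0$.
\begin{enumerate}[(i)]
\item For $\{p,q,r\}=\{a,b,c\}$ we have $X_{j+1}^{pq}=\min\{X_j^{pr}+X_j^{rq},\,3X_j^{pq}\}$. If $j\ge2$ and $r\ne c$, the first term attains the minimum.
\item $T(s,\eps)$ has least cost among the $n$-transfers with its ends, provided that $\mu\le\mu_s$, that $\mu\ge\mu_{s+1}$ if $s<n$, that $\mu\ge\eta$ if $\eps=0$, and that $\mu\le\eta$ if $\eps=1$. Some pair $(s,\eps)$ meets these conditions.
\end{enumerate}
\end{lem}

\begin{proof}
Write $E_j,F_j,G_j$ for $X_j^{ab},X_j^{ac},X_j^{bc}$, so that $(E_1,F_1,G_1)=(\mu,\mu+\delta_1,\mu+\delta_2)$. A return must use a chord, so it costs at least $2F_1$.

(i) The two terms are attained by a direct transfer and a detour. Conversely, take a $(j+1)$-transfer from $p$ to $q$. If no piece is a return, then deleting full rounds of the largest disk leaves a direct transfer or a detour. This settles $j=1$, and gives
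\[
E_2\le3E_1,\qquad 2E_1\le G_2=E_1+F_1\le F_2\le3F_1 .
\]
Hence the following hold for $j=2$:
\begin{equation}\label{E:inv}
E_j\le F_j+G_j,\qquad |F_j-G_j|\le2F_1,\qquad E_j+G_j\le3F_j,\qquad E_j+F_j\le3G_j .
\end{equation}

Assume \eqref{E:inv} for some $j\ge2$, and suppose that some piece is a return. The pieces that are not returns include the first and the last, so they form a walk from $p$ to $q$ on the pegs with at least two steps. If this walk avoids $r$, it costs at least $3X_j^{pq}$. If it uses both $pr$ and $rq$, it costs at least $X_j^{pr}+X_j^{rq}$. Otherwise it uses $pq$, and it uses one of the other two pairs, say $pr$, at least twice. The whole transfer then costs at least $2X_j^{pr}+X_j^{pq}+2F_1$. By the first two inequalities in \eqref{E:inv}, this is at least $X_j^{pr}+X_j^{rq}$, and the recurrence follows.

The last two inequalities in \eqref{E:inv} now give $F_{j+1}=E_j+G_j$ and $G_{j+1}=E_j+F_j$. Together with $E_{j+1}=\min\{F_j+G_j,3E_j\}$, they yield \eqref{E:inv} for $j+1$.

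(ii) For two disks between $a$ and $c$, the detour costs $\mu-\eta$ more than the direct transfer. It remains to consider the pair $ab$. For two disks, the detour costs $\mu-\mu_2$ more. If detours are optimal for up to $j\ge2$ disks, then (i) gives
\[
E_j=3^{j-1}\mu,\qquad F_j+G_j=(3^{j-1}+1)\mu+\min\{\delta,\,4\delta_1+\mu\}.
\]
So for $j+1$ disks the detour is optimal if $\mu\le\mu_{j+1}$, and the direct transfer is optimal if $\mu\ge\mu_{j+1}$. Once the direct transfer is optimal it remains so, because $E_{j+1}=F_j+G_j$ implies
\[
F_{j+1}+G_{j+1}\le2E_j+F_j+G_j\le3E_{j+1}.
\]
The last assertion holds because $(\mu_s)$ is nonincreasing and $\eta\le\mu_2$.
\end{proof}

\begin{thm}\label{T:main}
Let $n\ge3$, let $w_{ij}$ and $v_{ij}$ be arbitrary real weights, and define $\rho$ by \eqref{E:rho}.
\begin{enumerate}[(i)]
\item If $\rho>0$, then Anh wins under each of (EC1--5), and her best score in a play of duration at most $t$ is $\rho t+O(1)$ as $t\to\infty$.
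\item If $\rho\le0$, then under each of (EC1--5) every finite play has score at most $K+16\delta/7$.
\item If $\rho\le0$, then under (EC1) the best score is attained by one of the $2n-1$ standard transfers, or by a transfer whose only chord is a reversal of level $0$. The latter is needed only between $a$ and $c$, with centre $R-1$, and between $b$ and $c$, with centre $-R+1$ or $-R+4$. Anh wins if one of these plays has positive score, and otherwise the game is a draw.
\end{enumerate}
\end{thm}

\begin{proof}
Inequality \eqref{E:upper} gives (ii) and the upper bound in (i). Under each ending condition, some finite play moves disk~3. Applying Lemma~\ref{L:shuttle} to it repeatedly, with $\ell=\ell^*$, gives the lower bound in (i).

For (iii), suppose first that $g\le0$. By \eqref{E:score}, maximizing the score means minimizing the cost for $\mu=-g$, and Lemma~\ref{L:std} applies.

Now let $0<g\le\kappa$. Reversing the walk if necessary, assume that it starts at $a$ or $b$. By \eqref{E:score} and Lemma~\ref{L:duration}, an item contributes $g\xi$ minus its loss to the score. This is at most $0$ by Lemma~\ref{L:item}, so dropping these terms gives an upper bound on the score.

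If no reversal is unpaired, the first and last directions agree, and the bound is the score of $T(n,0)$. Otherwise they differ, so the walk ends at $c$, and its last edge is determined. From $a$, the unpaired reversal is a right one, and it contributes most when it is the $a$-reversal with centre $R-1$. From $b$, it is a left one. The best $b$-reversal then has centre $-R+1$, and the best $a$-reversal has centre $-R+4$. In each case the bound is attained by following the line to the near end of the chord of level $0$ with that centre, crossing it, and following the line to $0$. Lemma~\ref{L:control} gives the outcome.
\end{proof}

For common weights we recover \cite[Theorem~6]{CLM}, now with the optimal rate.

\begin{cor}\label{C:common}
Let $n\ge3$ and $v=w$. If the weights are not all equal, then $\delta=3g$ and $\rho\ge4g/7>0$, so Anh wins. If they all equal $\alpha$, then every finite play has score $\alpha$.
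\end{cor}

\begin{proof}
Let $\bar w$ be the mean of the three weights. Then $g_{ij}=\frac32(w_{ij}-\bar w)$, and these three numbers sum to zero. Use $\kappa\le\delta/7$ in the first case and \eqref{E:score} in the second.
\end{proof}

With separate weights the number of disks matters. Given $h>0$, let all of Bao's weights be $u=-5(h+1)$, and let $w_{12}=u+1$ and $w_{13}=w_{23}=u-h$. Then $g=1$, $\delta_1=\delta_2=h+1$ and $K=u$. By Theorem~\ref{T:main}, Anh wins if $3^{n-1}>2h+4$, and the game is a draw for all other $n\ge3$.

The remaining cases are decided by a recursion, which allows still more general weights.

\begin{thm}\label{T:alg}
Let $n\ge2$, and let the weight of a move be any real function of the disk, the peg it leaves and the peg it reaches. Under each of (EC1--5), the supremum of the scores of finite plays, and hence the outcome, can be computed with $O(n)$ additions, subtractions and comparisons.
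\end{thm}

\begin{proof}
Let $V_j(p,q)\in[-\infty,\infty]$ be the supremum of the scores of $j$-transfers from $p$ to $q$. Then $V_1(p,q)$ is a given weight if $p\ne q$, and $V_1(p,p)=-\infty$.

For $j\ge2$, form a digraph on the three pegs and the nine pairs $(d,p)$, where $d$ is the peg of disk $j$ and $p$ that of the smaller tower. Join $(d,p)$ to $d$ with weight $V_{j-1}(p,d)$. For $\{d,q,r\}=\{1,2,3\}$, join $(d,p)$ to $(r,q)$ with weight $V_{j-1}(p,q)$ minus the weight of moving disk $j$ from $d$ to $r$. Omit arcs of weight $-\infty$.

By Lemma~\ref{L:pieces}, $V_j(p,q)$ is the supremum of the weights of walks from $(p,p)$ to $q$. It is $\infty$ if such a walk can contain an infinite arc or a positive cycle, and otherwise a path attains it. So each level takes a bounded number of operations. To force disk $n$ to move, delete the arc from $(1,1)$ to $1$ at the last level.
\end{proof}

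\section{The length of a shortest win}\label{S:min}

\subsection{Shortest wins in normal play}

\begin{thm}\label{T:normal}
For $n\ge3$, the least duration of a return that moves disk $n$ is $2^{n-1}+4$. Hence the shortest win in normal play under (EC2) has $2^n+7$ moves.
\end{thm}

\begin{proof}
The first and last pieces are not returns, so each has duration at least $2^{n-2}$. If disk $n$ moves just twice, the piece between them is a return, of duration at least $4$. Otherwise there are at least two pieces between them, each of duration at least $2$.

For $j\in\{2,3\}$, the bound is attained by the play $U_j$ with three pieces: the minimal algorithm from $1$ to $j$, a short return to $j$, and the minimal algorithm from $j$ to $1$.
\end{proof}

The value $2^{n+1}-1$ in \cite{CLM} arises from requiring disk $n-1$ to move in the middle piece. The correction also affects the lower bounds for (EC2) in \cite[Theorem~12]{CLM}. Applying Theorem~\ref{T:normal} to the largest disk that moves, we see that every return other than a short one has duration at least $7$.

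\subsection{Shortest wins in scoring play}

From now on $v=w$ and the weights are not all equal. Let $\M(n)$ be the least number of moves in a play won by Anh. With $\bar w$ the mean weight, we have $w_{ab}\ge w_{ac}\ge w_{bc}$ and
\[
g=\tfrac32(w_{ab}-\bar w),\qquad \delta_1=\tfrac32(w_{ab}-w_{ac}),\qquad \delta_2=\tfrac32(w_{ab}-w_{bc}).
\]
Every $g_{ij}$ lies in $[-2g,g]$, and $K$ is a mean of two weights. With Corollary~\ref{C:common}, this gives
\begin{equation}\label{E:sizes}
\delta=3g,\qquad 4\delta_1\le6g,\qquad \tfrac47g\le\rho\le g,\qquad w_{ij},K\in[\bar w-\tfrac43g,\ \bar w+\tfrac23g].
\end{equation}

We first find the best return of a given duration. Put
\[
(t_a,L_a)=(4,2\delta_1),\qquad (t_b,L_b)=(10,2\delta_1),\qquad (t_c,L_c)=(14,4\delta_1).
\]
A return to $p$ with $k+1$ chords has loss $L_p+2k\delta_1+D(\delta_2-\delta_1)$. For $t\ge7$, let $r$ be the residue of $t-t_p$ modulo $12$, and let $\Lambda_p(t)$ be the least value of this expression over the pairs $(k,D)$ listed for $r$ below. For $(p,t)=(a,8)$ the pair $(4,0)$ is omitted.
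\[
\begin{array}{|c|c|c|c|c|c|c|c|}
\hline
r & 0 & 6 & 3,7,11 & 1,5,9 & 2,10 & 8 & 4\\
\hline
(k,D) & (0,0) & (0,2) & (1,1) & (1,3) & (2,2) & (2,0) & (4,0),\ (2,4)\\
\hline
\end{array}
\]

\begin{lem}\label{L:return}
Let $n\ge4$ and $t\ge7$. Every return to $p$ of duration $t$ has loss at least $\Lambda_p(t)$. This loss is attained if $t\le2R-1$.
\end{lem}

\begin{proof}
Call a return \emph{simple} if its only chord is a reversal of level $0$. For $p=a,b$, Lemma~\ref{L:duration} shows that the simple returns have durations $4,10,\dots,4R$, with $D=0$ if $r=0$ and $D=2$ if $r=6$. For $p=c$ they have durations $2+2|y|=8,14,\dots,2R$. Here the first and last edges coincide, and their colour is the letter of the reversal exactly when $y$ is even. So $D=2$ if $r=6$. If $r=0$, then $D$ is $0$ or $4$, according to the first edge.

\emph{Lower bound.} We claim that every return satisfies
\[
D\equiv-r\pmod4,\qquad k\equiv r\pmod2,\qquad\text{and}\quad k\equiv r\pmod3\ \text{ if no chord is straight.}
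\]
The last two statements follow from Lemma~\ref{L:duration}, since every chord has odd $\xi$, and every reversal has $\xi\equiv1\pmod3$. For the first we may ignore the items, by Lemma~\ref{L:item}. If a reversal is unpaired, the rest of $t+D$ depends modulo $4$ only on $p$, the initial direction and the parity of its centre. It is therefore the same as for a simple return, namely $t_p$. If none is unpaired, then $p=c$, the first and last edges are the two edges at $0$, and the rest is $1+1\equiv t_c$. This proves the claim.

If $k=0$ and the only chord is straight, then $p=c$ and $t=2+2\cdot3^j$ with $j\ge1$, so $r=6$. Hence $k=0$ always forces $r\in\{0,6\}$. If $r=4$ and $D=0$, then no chord is straight, so $k\ge4$; this is impossible for $t=8$. It follows that $(k,D)$ is coordinatewise at least one of the listed pairs.

\emph{Construction.} Four operations change $(t,k,D)$ as follows.
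\begin{itemize}
\item Splicing in the triangle that contains the first edge adds $(3,1,1)$.
\item Splicing in the $7$-cycle formed by a chord of level $1$ and the line edges it spans adds $(7,1,1)$. Every simple return shares an edge with such a cycle.
\item A \emph{shortcut}, which replaces two line edges of a triangle by its chord, adds $(-1,1,1)$. A simple return of duration at least $10$ passes twice along a triangle in which it does not reverse, so it admits two shortcuts.
\item Lemma~\ref{L:shuttle} with $\ell=8$ adds $(8,2,0)$.
\end{itemize}
Simple returns give $r=0,6$. For odd $r$, apply one of the first three operations to a simple return of duration $t-3$, $t-7$ or $t+1$. For the pairs $(2,2)$ and $(2,4)$, add a triangle to the return of duration $t-3$; if $t=8$, take instead two shortcuts in a simple return of duration $10$. For $(2,0)$ and $(4,0)$, apply the fourth operation to the return of duration $t-8$. These steps fail only for
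\[
(p,t)=(c,7),\ (c,9),\ (c,10),\ (a,12),\ (b,14).
\]
In these cases use, respectively, the following returns of at most four disks:
\[
cacbacbc,\quad cbabacacac,\quad cacabacacac,\quad acacacabababa,\quad bacacabacacacab.\qedhere
\]
\end{proof}

For $\{j,k\}=\{2,3\}$ put
\[
\beta_j=\begin{cases}w_{1j}&n\text{ odd},\\ w_{1k}+w_{23}-w_{1j}&n\text{ even},\end{cases}
\qquad
\beta_1=\begin{cases}3w_{23}-w_{12}-w_{13}&n\text{ odd},\\ w_{23}+3|w_{12}-w_{13}|&n\text{ even}.\end{cases}
\]
By \cite[Lemma~10]{CLM}, $\beta_j$ is the score of the minimal algorithm from Peg~1 to Peg~$j$. In $U_j$ the short return scores $w_{1j}+w_{23}-w_{1k}$, and Bao gains $2w_{1k}$ from disk $n$. Adding the two outer pieces shows that $\beta_1$ is the larger of the scores of $U_2$ and $U_3$.

Let $m(\beta)=\max\{0,\lfloor-\beta/(4g)\rfloor+1\}$, the least integer $m\ge0$ with $\beta+4gm>0$. Let $t_0=4$ if $w_{12}+w_{13}>w_{23}$. Otherwise let $t_0$ be the least $t\ge7$ with $w_{23}+gt>\Lambda_p(t)$, where $p$ is the name of Peg~1.

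\begin{thm}\label{T:exact}
Consider common weights that are not all equal. Suppose that $n\ge4$ and $2^n\ge44-3\bar w/g$. Put
\[
A_j=2^n-1+2m(\beta_j)\quad(j=2,3),\qquad B=2^n+7+2m(\beta_1).
\]
Then
\[
\M(n)=\begin{cases}
A_3&\text{for (EC1)},\\
B&\text{for (EC2)},\\
2t_0-1&\text{for (EC3)},\\
\min\{A_2,A_3,B\}&\text{for (EC4)},\\
\min\{A_2,A_3,2t_0-1\}&\text{for (EC5)}.
\end{cases}
\]
\end{thm}

\begin{proof}
Take $\mu=\delta=3g$. By \eqref{E:score}, $\Delta-4gt$ equals $K$ minus the cost. By Lemma~\ref{L:std}, the minimal algorithm has least cost. So a transfer from $1$ to $j\ne1$ of duration $2^{n-1}+m$ has score at most $\beta_j+4gm$.

Among the returns that move disk $n$, one of $U_2,U_3$ has least cost. Indeed, a short return costs at most $4\mu+2\delta=6\delta$. Since $n\ge4$, every piece has duration at least $4$. So anything else between the first and last pieces has duration at least $7$, and costs at least $7\delta$. Hence such a return of duration $2^{n-1}+4+m$ has score at most $\beta_1+4gm$.

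To attain these bounds, replace $m$ direct transfers of two disks between $a$ and $b$ by detours. Each replacement adds $1$ to the duration and $g+\delta=4g$ to the score. In the minimal algorithm for $i$ disks, the tower of two disks moves $2^{i-2}$ times, always in the same cyclic direction. So at least $2\lfloor2^{n-3}/3\rfloor$ replacements are available in each case. By \eqref{E:sizes}, each of $\beta_1,\beta_2,\beta_3$ is at least $\bar w-16g/3$. The hypothesis thus gives
\[
m(\beta_j)\le(2^n-16)/12\le2\lfloor2^{n-3}/3\rfloor\qquad(j=1,2,3).
\]
Therefore $A_2$, $A_3$ and $B$ are the least numbers of moves for wins of these three kinds.

For arbitrary returns to Peg~1 we have $K=w_{23}$, and a short return scores $w_{12}+w_{13}-w_{23}$. By Lemma~\ref{L:return}, the least winning duration is $t_0$, provided that $t_0\le2R-1$. By \eqref{E:sizes}, every $t\ge7$ with $r=0$ and $t>22/3-\bar w/g$ satisfies the inequality that defines $t_0$. Hence
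\[
t_0\le\max\{18,(2^n+14)/3\}\le3^{n-1}-2=2R-1 .
\]
Taking the minimum over the kinds of play allowed by each ending condition completes the proof.
\end{proof}

When $\bar w$ is very negative, Anh runs out of detours with two disks and has to use larger ones. To cover this range, put $\delta^{(0)}=\delta$ and $\delta^{(1)}=4\delta_1$, and define
\[
C_n(\mu)=\min_{(s,\eps)}\ \frac{2^{n-s}}3\Bigl((2\cdot3^{s-1}+1+\eps)\mu+\delta^{(\eps)}\Bigr),
\]
where the minimum is over the $2n-1$ pairs that index the standard transfers.

\begin{thm}\label{T:approx}
Consider common weights that are not all equal, and any $n\ge3$. Put
\[
\tau=\begin{cases}
\displaystyle\max\left\{-\frac{\bar w}{\rho},\ \sup_{\mu\ge0}\frac{C_n(\mu)-\bar w}{g+\mu}\right\}&\text{for (EC1), (EC2), (EC4)},\\[3mm]
\max\{-\bar w/\rho,\ 0\}&\text{for (EC3), (EC5)}.
\end{cases}
\]
Then $2\tau-29\le\M(n)\le2\tau+83$.
\end{thm}

\begin{proof}
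We use \eqref{E:sizes} throughout.

\emph{Step 1: least costs.} Consider $T(s,\eps)$ with $s$ disks. Between $a$ and $b$ it has duration $3^{s-1}$ and no loss. By induction, its versions for the other two pairs have total duration $3^{s-1}+1+\eps$ and total loss $\delta^{(\eps)}$. Each further disk doubles the totals over all three pairs. So by Lemma~\ref{L:std}(ii), $C_n=C_n(\mu)$ is the mean of the three least costs $E_n,F_n,G_n$.

These three costs differ by at most $\delta$. This holds for one disk, and the recurrence preserves it. Indeed, $X_{j+1}^{pq}-X_{j+1}^{pr}$ is at most $X_j^{pr}-X_j^{pq}$ if the direct transfer is optimal for $pr$, and at most $X_j^{rq}-2X_j^{pr}$ if the detour is. Lemma~\ref{L:std}(i) also gives
\[
3(2C_{n-1}-C_n)=\max\{0,F_{n-1}+G_{n-1}-3E_{n-1}\}.
\]
Therefore
\begin{equation}\label{E:mean}
|X_j^{pq}-C_j|\le2g,\qquad C_n\le2C_{n-1}\le C_n+2g .
\end{equation}

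\emph{Step 2: the lower bound.} By \eqref{E:upper}, a winning play has $\rho t>-\bar w-2g/3-48g/7$, so $t>-\bar w/\rho-14$. If disk $n$ moves, then the first and last pieces together cost at least $C_n-4g$, by \eqref{E:mean}. By \eqref{E:score}, a win then requires $(g+\mu)t>C_n-\bar w-14g/3$ for every $\mu\ge0$. So $t\ge\tau-14$ in all cases, and $\M(n)\ge2\tau-29$.

For the upper bound, we construct a winning play of duration at most $\tau+42$.

\emph{Step 3: making up a deficit.} Suppose that a play moves disk~3 and has score $\Delta\le0$. We claim that splicing turns it into a winning play of duration at most
\begin{equation}\label{E:extend}
t-\Delta/\rho+18 .
\end{equation}
Apply Lemma~\ref{L:shuttle} with $\ell=\ell^*$ until the score is $-\rho x$ with $0\le x<\ell^*$. If $\ell^*\le x+18$, apply it once more. Otherwise use the integer $\ell\equiv8\pmod{12}$ in $(x+6,x+18]$, which is at most $4R-8$. It gains $g\ell-4\delta_1>gx\ge\rho x$, and the claim follows.

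If the original play has loss $L\le4\delta$, then \eqref{E:extend} is at most
\begin{equation}\label{E:small}
\frac{L-K}{\rho}+18\le-\frac{\bar w}{\rho}+\frac{40}{3}\cdot\frac74+18<\tau+42 .
\end{equation}
The play $U_2$ for three disks has duration $8$ and loss at most $4\delta$. Either it wins or \eqref{E:small} applies. This settles (EC3) and (EC5).

\emph{Step 4: a chain of plays.} For (EC1) and (EC4), start with the minimal algorithm to Peg~3, and let $\mu$ decrease from $\infty$ to $0$. At $\mu=\mu_s$, for $2\le s\le n$, pass from $T(s-1,\eps)$ to $T(s,\eps)$. If $\eta>0$, pass from $T(s,0)$ to $T(s,1)$ at $\mu=\eta$. When thresholds coincide, increase $s$ first. Carry out each passage by replacing one direct transfer by a detour at a time.

By the proof of Lemma~\ref{L:std}, the plays before and after a replacement both have least cost for the current $\mu$. A replacement of the first kind adds $2\cdot3^{s-2}-1-\eps$ to the duration and removes $\delta^{(\eps)}$ from the loss. One of the second kind adds $1$ and removes $\eta$. Note that $4\delta_1<\delta$ when $\eta>0$.

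For (EC2), start with $U_2$ and treat its first and last pieces in the same way, with $n-1$ disks. In all three cases, by \eqref{E:mean}, we obtain a chain of plays with the following properties.
\begin{itemize}
\item The first has duration at most $2^{n-1}+4$, and the last has loss at most $4\delta$.
\item At each step the duration grows by at most $2R-1$, and the loss falls by at most $\delta$.
\item For some $\mu\ge0$ depending on the step, the two plays have the same cost, which is at most $C_n(\mu)+12g+4\mu$.
\end{itemize}

Letting $\mu\to\infty$ shows that $\tau\ge2^{n-1}$, so we are done if the first play wins. If the last play does not win, we are done by \eqref{E:small}. Otherwise some step leads from a play with duration $t$ and score $\Delta\le0$ to a winning play with duration $t'$. Since the costs agree, the score rises by $(g+\mu)(t'-t)$ and the loss falls by $\mu(t'-t)$.

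Put $x=-\Delta/(g+\mu)$. Then $x<t'-t$, so $\mu x\le\delta$ and $\kappa x\le\delta$. Hence
\[
-\frac{\Delta}{\rho}=\frac{(\rho+\kappa+\mu)x}{\rho}\le x+\frac{21}2,
\qquad
t+x=\frac{\mu t+L-K}{g+\mu}\le\tau+\frac{40}3 .
\]
Thus \eqref{E:extend} is less than $\tau+42$, and $\M(n)\le2\tau+83$.
\end{proof}

\section{Discussion}

Fix $n$ and the differences between the common weights, and let $\bar w$ decrease. Under (EC1), Anh first recovers $4g$ points for each extra move of her own, through detours with two disks. She then uses detours with larger and larger towers, at falling rates. In the end she runs back and forth along nearly the whole line, and $\M(n)=2|\bar w|/\rho+O(1)$. For comparison, when $w_{ac}=w_{bc}$ the cycle of \cite{CLM} gains $g/4$ per move of Anh, whereas $\rho\to g$ as $n\to\infty$.

For $n=3$, and for $2^n<44-3\bar w/g$, we have determined $\M(n)$ only up to the constants in Theorem~\ref{T:approx}, which we have not tried to optimize. Can the exact value be computed there in time polynomial in $n$ and in the size of rational weights? It would also be useful to have explicit lists of optimal plays, as in Theorem~\ref{T:main}(iii), for the other four ending conditions.

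\end{document}
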